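# Accelerated Linear Convergence of Dual Coordinate Ascent for Non-Smooth Losses with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Dual Coordinate Ascent (SDCA) converges linearly, at an explicit rate, when the loss is smooth. For non-smooth losses, the known rates are either polynomial in $1/\epsilon$ or involve a data-dependent constant that can be arbitrarily bad. We show that noise in the labels largely removes this distinction. For every convex Lipschitz loss, arbitrary feature vectors in the unit ball, and independent labels of bounded density, a reweighted and accelerated SDCA solves the original non-smooth problem in $\tilde O\big((n+\sqrt{n\kappa}+d_{\rm eff}\sqrt\kappa)\log(1/\epsilon)\big)$ steps. Here $\kappa$ is the condition number associated with the noise-averaged losses and $d_{\rm eff}\le2\kappa$ is an effective dimension. When $d_{\rm eff}\le\sqrt n$, this is the accelerated rate for smooth losses. The same bound holds for SVM when the norms of the examples are random.

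## 1 Introduction

We are given vectors $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i\|\le1$, real labels $y_1,\dots,y_n$, convex $L$-Lipschitz functions $\psi_i:\mathbb R\to\mathbb R$, and a parameter $\lambda>0$. The task is to find the minimizer $w^*$ of

$$P(w)=\frac1n\sum_{i=1}^n\psi_i(y_i-w^\top x_i)+\frac\lambda2\|w\|^2. \tag{1}$$

Absolute deviation regression has $\psi_i(r)=|r|$, quantile regression has $\psi_i(r)=\max\{(\theta-1)r,\theta r\}$, and support vector regression has $\psi_i(r)=\max\{0,|r|-\nu\}$. Section 5 writes SVM in the same form.

Dual coordinate methods maximize

$$D(\alpha)=\frac1n\sum_{i=1}^n\big(\alpha_iy_i-\psi_i^*(\alpha_i)\big)-\frac\lambda2\|w(\alpha)\|^2,\qquad w(\alpha)=\frac1{\lambda n}\sum_{i=1}^n\alpha_ix_i, \tag{2}$$

one variable at a time, where $\psi_i^*$ is the convex conjugate of $\psi_i$. We write $\alpha^*$ for a maximizer. We measure accuracy by the duality gap $P(w(\alpha))-D(\alpha)$, which is computable and bounds the primal error.

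Shalev-Shwartz and Zhang [21] proved that SDCA reaches a gap of $\epsilon$ in $\tilde O((n+1/(\lambda\gamma))\log(1/\epsilon))$ steps for $(1/\gamma)$-smooth losses, and in $\tilde O(n+L^2/(\lambda\epsilon))$ steps for Lipschitz losses. Their experiments showed much faster convergence than the second bound predicts. They sought an explanation that does not involve the smallest eigenvalue of the Gram matrix.

Their refined analysis gives linear convergence to arbitrary accuracy provided that no example sits at a kink of its loss at the optimum. Typically some examples do: they are the interpolated points in quantile regression and the margin support vectors in SVM. We handle these examples under the following assumption.

**Definition 1.** The labels are *$\rho$-noisy* if the $x_i$ and $\psi_i$ are fixed and $y_1,\dots,y_n$ are independent, each with a density bounded by $\rho$.

This requires no model for the labels, no moments, and no lower bound on the densities. By conditioning, it covers any i.i.d. sample in which $y$ has a bounded density given $x$.

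Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $\frac1n\sum_ix_ix_i^\top$, and put

$$\kappa=\frac{\rho L}{\lambda},\qquad d_{\rm eff}=\sum_j\log(1+2\kappa\sigma_j). \tag{3}$$

The averaged loss $z\mapsto\mathbb E\,\psi_i(y_i-z)$ is $2\rho L$-smooth. Thus, up to a factor of two, $\kappa$ is the value that $1/(\lambda\gamma)$ would take if we could average out the noise. We always have $d_{\rm eff}\le2\kappa$ and $d_{\rm eff}\le\min\{n,d\}\log(1+2\kappa)$.

We prove the following bounds for problem (1) with the labels actually observed.

- For every convex Lipschitz loss and $\rho$-noisy labels, the expected number of steps needed to certify a gap of $\epsilon$ is
$$\tilde O\Big(\big(n+\sqrt{n\kappa}+d_{\rm eff}\sqrt\kappa\big)\log\tfrac1\epsilon\Big).$$
The algorithm does not need to know $\rho$ or $d_{\rm eff}$.
- If $d_{\rm eff}\le\sqrt n$, this equals the rate of accelerated SDCA for smooth losses.
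- In every dimension and for every design, the bound is at most $\tilde O((n+\kappa^{3/2})\log(1/\epsilon))$. For constant $\rho L$, polylogarithmically many passes therefore suffice whenever $\lambda\ge n^{-2/3}$.
- The same bounds hold for SVM with arbitrary directions and class labels, if the norms of the examples are independent with bounded density.

## 2 Related Work

Acceleration improves the rates of [21] to $\tilde O((n+\sqrt{n/(\lambda\gamma)})\log(1/\epsilon))$ for smooth losses and to $\tilde O(n+L\sqrt{n/(\lambda\epsilon)})$ for Lipschitz losses [22, 14]. For general finite sums and small $\epsilon$, these are optimal up to logarithms, even with a proximal oracle [25].

For piecewise linear losses, dual coordinate methods converge linearly by the error bound theory of Luo and Tseng [15, 9, 10]. Li and Lin [13] give accelerated rates under a quadratic growth condition, and [7] is a recent study of the cyclic method. Error bound constants have no uniform bound in terms of $n$, $L$ and $\lambda$. Moreover, with uniform sampling the constant determines the number of *passes*. Even the growth constant that we prove in Lemma 3 yields only $\tilde O(n\sqrt\kappa)$ steps per digit for large $\kappa$. Most of our work goes into replacing this factor $n$ by $\sqrt n+d_{\rm eff}$.

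Concentrating the work on examples near a kink is the idea behind shrinking [9] and adaptive sampling [4, 17]. The closest work is that of Vainsencher, Liu and Zhang [24], who sample according to local smoothness. Our outer loop is a proximal point method [20]. Its weights resemble those of iteratively reweighted least squares [5], and they come from the local dual strong convexity of [21, Section 5]. We evaluate that quantity at the current iterate, whereas [21] evaluates it at the unknown optimum.

For quantile regression, Portnoy and Koenker [18] exploit the noise to discard most observations when $d\ll n$. Convolution smoothing [8] is fast but changes the estimator. Interior point methods solve unregularized $\ell_1$ regression to high accuracy in time $\tilde O(nd+d^{2.5})$ [3], which is nearly linear for tall dense data. Our step count does not depend on $d$, and each step exploits sparsity.

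Our model is a form of smoothed analysis [23]. Anagnostides and Sandholm [1] obtained smoothed linear rates for first-order methods in matrix games, with polynomial dependence on the dimensions. We also borrow three proof ideas. Lemma 3 is a continuous form of the isolation argument [16, 2]. The Jacobian in Lemma 4 is related to the finite-sample density of regression quantiles [11]. The Gaussian change of measure in Lemma 6 comes from PAC-Bayes margin bounds [12].

The table compares the rates. For smooth losses, $\kappa$ stands for $1/(\lambda\gamma)$.

| Loss | Algorithm | Steps, up to logarithms |
|---|---|---|
| Smooth | SDCA [21] | $(n+\kappa)\log\frac1\epsilon$ |
| Smooth | Accelerated SDCA [22, 14] | $(n+\sqrt{n\kappa})\log\frac1\epsilon$ |
| Lipschitz | SDCA [21] | $n+L^2/(\lambda\epsilon)$ |
| Lipschitz | Accelerated SDCA [22] | $n+L\sqrt{n/(\lambda\epsilon)}$ |
| Piecewise linear | Error bounds [15, 10, 13] | $n\,C(\text{data})\log\frac1\epsilon$ |
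| Lipschitz, noisy labels | This paper | $(n+\sqrt{n\kappa}+d_{\rm eff}\sqrt\kappa)\log\frac1\epsilon$ |

## 3 Basic Results

Let $q=1/(\lambda n)$, and let $\mathcal G_i=\{(r,a):a\in\partial\psi_i(r)\}$. A pair of vectors $(r,\alpha)$ is *admissible* if $(r_i,\alpha_i)\in\mathcal G_i$ for all $i$. Its *defect* is the vector $e$ with

$$e_i=y_i-w(\alpha)^\top x_i-r_i .$$

With $r_i^*=y_i-w^{*\top}x_i$, the optimality conditions say that $(r^*,\alpha^*)$ is admissible and has zero defect.

**Definition 2.** The *local modulus* at $(r_i,\alpha_i)\in\mathcal G_i$, with tolerance $\eta>0$, is

$$m_i(r_i,\alpha_i;\eta)=\min\Big\{q,\ \inf_{(r,a)\in\mathcal G_i,\ a\ne\alpha_i}\Big[\frac{|r-r_i|}{|a-\alpha_i|}+\frac{\eta}{(a-\alpha_i)^2}\Big]\Big\}.$$

The modulus is small when the slope of $\psi_i$ changes substantially close to $r_i$.

The algorithm keeps a smoothing weight $\gamma_i$ for each example. Examples with a small modulus are smoothed less and sampled more often. Put

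$$R_k=\frac{4L^2}{\lambda}\Big(\frac34\Big)^k.$$

> **Procedure Reweighted-SDCA$(\bar\kappa)$**, where $\bar\kappa\ge1$
>
> **Let** $\mu=q/\bar\kappa$, $\ r^{(0)}=y$, $\ \alpha_i^{(0)}\in\partial\psi_i(y_i)$, $\ \gamma_i^{(0)}=q$
>
> **Iterate:** for stage $k=1,2,\dots$
>
> 1. $(r^{(k)},\alpha^{(k)})\leftarrow$ Stage$(\alpha^{(k-1)},\gamma^{(k-1)},R_k)$
> 2. For all $i$: $\ \gamma_i^{(k)}\leftarrow\frac12\Big(\gamma_i^{(k-1)}+m_i\big(r_i^{(k)},\alpha_i^{(k)};\frac{R_k}{3n}\big)+\mu\Big)$
> 3. If the duality gap of $\alpha^{(k)}$ is at most $\epsilon$, **return** $w(\alpha^{(k)})$

A stage approximately solves a smoothed dual problem. It uses the accelerated coordinate method ALPHA of Qu and Richtárik [19], which extends [6] to non-uniform sampling.

> **Procedure Stage$(\bar\alpha,\gamma,R)$**
>
> **Let** $\Phi(\alpha)=-nD(\alpha)+\frac12\sum_i\gamma_i(\alpha_i-\bar\alpha_i)^2$ and $\hat\alpha=\bar\alpha$
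>
> **Let** $N(\gamma)=\sum_i\lceil\sqrt{q/\gamma_i}\rceil$ and $p_i=\lceil\sqrt{q/\gamma_i}\rceil/N(\gamma)$
>
> **Repeat:**
>
> 1. Update $\hat\alpha$ by $4N(\gamma)$ iterations of ALPHA on $\Phi$, with probabilities $p_i$
> 2. For all $i$, with $\hat r_i=y_i-w(\hat\alpha)^\top x_i$, set
> $$\alpha_i=\arg\min_a\Big[\psi_i^*(a)-\hat r_ia+\tfrac{\gamma_i}2(a-\bar\alpha_i)^2+\tfrac1{2\lambda}(a-\hat\alpha_i)^2\Big],$$
> $$r_i=\hat r_i-\gamma_i(\alpha_i-\bar\alpha_i)-(\alpha_i-\hat\alpha_i)/\lambda$$
> 3. Compute the defect $e$ of $(r,\alpha)$. If $\sum_i\big(e_i-\gamma_i(\alpha_i-\bar\alpha_i)\big)^2/\gamma_i\le R/100$, **return** $(r,\alpha)$

A *step* consists of $O(1)$ vector operations with a single $x_i$ and $O(1)$ scalar operations on $\psi_i$ (value, subgradient, proximal map or modulus). A pass over the data counts as $n$ steps. For piecewise linear losses with a bounded number of pieces, the scalar operations have closed forms, and a step takes time proportional to the number of nonzeros of $x_i$.

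Throughout, we write

$$K=1+\Big\lceil7\max\Big\{0,\log\frac{8L^2}{\lambda n\epsilon}\Big\}\Big\rceil .$$

The first theorem makes no probabilistic assumption on the data.

**Theorem 1.** *Suppose that*

$$n\big(D(\alpha^*)-D(\alpha)\big)\ge\mu\|\alpha-\alpha^*\|^2\quad\text{for all }\alpha. \tag{4}$$

*Then the duality gap after stage $k$ of Reweighted-SDCA is at most $\frac{8L^2}{\lambda n}(3/4)^{k/2}$, so the procedure stops within $K$ stages. Given the past, the expected number of steps in stage $k$ is $O\big(N(\gamma^{(k-1)})\log(2n\bar\kappa)\big)$.*

A priori, $N(\gamma^{(k)})$ could be as large as $n\sqrt{\bar\kappa}$. Our main result shows that noise prevents this along the entire trajectory.

**Theorem 2.** *Assume that the labels are $\rho$-noisy. Let $\delta\in(0,1)$ and*

$$\bar\kappa\ge\max\Big\{1,\ \frac{96\,\kappa\log(11n/\delta)}{\delta}\Big\}.$$

*With probability at least $1-\delta$ over the labels, (4) holds and every execution of Reweighted-SDCA$(\bar\kappa)$ satisfies, for all $k\ge1$,*

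$$N(\gamma^{(k)})=O\Big(n+\sqrt{\bar\kappa}\,\Big[(\sqrt n+d_{\rm eff})\log(2\bar\kappa)+\log\frac{2k}\delta\Big]\Big). \tag{5}$$

*For such labels, the expected number of steps needed to reach a duality gap of $\epsilon$ is*

$$\tilde O\Big(\big(n+(\sqrt n+d_{\rm eff})\sqrt{\bar\kappa}\big)\,K\Big).$$

The constants in $O(\cdot)$ are absolute. The notation $\tilde O(\cdot)$ hides powers of logarithms of $n$, $\kappa$, $\bar\kappa$, $1/\delta$ and $K$.

**Remark 1.** The design enters only through $d_{\rm eff}$, which decreases when eigenvalues decrease. Repeated or nearly collinear examples do no harm.

**Remark 2.** When $d_{\rm eff}\gg\sqrt n$, the bound can exceed the smooth rate. For example, if $\kappa$ and $d_{\rm eff}$ are both of order $n$, it is $\tilde O(n^{3/2}\log(1/\epsilon))$. We do not know whether the term $d_{\rm eff}\sqrt\kappa$ is necessary, and we prove no lower bounds.

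## 4 Running Without Knowing the Noise Level

Every output of Reweighted-SDCA is certified by its duality gap. A wrong value of $\bar\kappa$ can therefore waste time but cannot cause an incorrect answer. This allows a doubling scheme.

> **Procedure Reweighted-SDCA with Doubling**
>
> **Iterate:** for phase $b=1,2,\dots$ and $j=0,1,\dots,2b$
>
> Run Reweighted-SDCA$(2^j)$ for at most $2^b$ steps. If it stops, **return** its output.

**Theorem 3.** *For $\rho$-noisy labels, this procedure returns a solution with duality gap at most $\epsilon$. Its expected number of steps, over the labels and its own randomness, is*

$$\tilde O\big((n+\sqrt{n\kappa}+d_{\rm eff}\sqrt\kappa)\,K\big).$$

## 5 SVM with Random Norms

Class labels are discrete, so Definition 1 does not apply to SVM directly. The norm of an example can play the role of the noisy label.

Write the $i$-th example, multiplied by its class label, as $s_ix_i$ with $\|x_i\|=1$ and $s_i\in(0,1]$. Then

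$$\max\{0,1-s_iw^\top x_i\}=\psi_i(y_i-w^\top x_i),\qquad y_i=\frac1{s_i},\quad\psi_i(r)=\frac{\max\{0,r\}}{y_i}. \tag{6}$$

The loss now depends on the random label, so a separate argument is needed.

**Theorem 4.** *Let the unit vectors $x_i$ be arbitrary, and let the norms $s_i$ be independent with densities bounded by $\rho$. Then Theorems 2 and 3 hold for the SVM problem (6), with $L=1$, $\kappa=\rho/\lambda$, and $d_{\rm eff}$ computed from the $x_i$.*

**Remark 3.** Theorem 4 does not cover data normalized to a common length. For such data, Theorem 2 applies if the target margins are randomly perturbed.

## 6 Examples

**Piecewise linear losses.** Let $\psi_i(r)=\max\{a_ir,b_ir\}$ with $a_i<b_i$. This includes the absolute, quantile and hinge losses. Then $\psi_i^*$ is the indicator of $[a_i,b_i]$, so each coordinate update is a clipped linear expression. The modulus is

$$m_i=\min\Big\{q,\ \frac{|r_i|}{\ell_i}+\frac\eta{\ell_i^2}\Big\},\qquad\ell_i=\max\{\alpha_i-a_i,\ b_i-\alpha_i\}.$$

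For support vector regression, the infimum in Definition 2 is attained at one of the four corners of $\mathcal G_i$.

**Finding the interpolated points exactly.** Take a two-piece loss as above and $\rho$-noisy labels. If $r_i^*>0$, then $w^*$ also solves the problem with $\psi_i(r)$ replaced by $b_ir$, and the solution of that problem does not depend on $y_i$. The case $r_i^*<0$ is similar. Hence $\Pr(0<|r_i^*|\le t)\le2\rho t$.

With probability at least $1-\delta$, all nonzero residuals therefore exceed $\delta/(2n\rho)$ in absolute value. Under (4), Lemma 1 below shows that each prediction after stage $k$ has error at most $\sqrt{qR_k}$. So $O(\log(2+n\kappa/\delta))$ stages determine which residuals are zero, and the signs of all the others.

**Decaying spectra.** If $\sigma_j=O(j^{-a})$ for a fixed $a>1$, then $d_{\rm eff}=O(\kappa^{1/a})$. Take $a\ge2$, $\rho L=O(1)$, and the choice $\lambda=\Theta(1/n)$ that [21] singles out as important in practice. Theorem 3 then gives $\tilde O(n\log(1/\epsilon))$ steps in any dimension. The worst-case accelerated bound in this regime is $\tilde O(n/\sqrt\epsilon)$.

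## 7 Proofs

Let $z_i=\sqrt q\,x_i$, and let $Q$ be the Gram matrix of the $z_i$. Then

$$(Q\alpha)_i=w(\alpha)^\top x_i,\qquad |Q_{ij}|\le q,\qquad\|Q\|\le nq=1/\lambda,\qquad d_{\rm eff}=\log\det(I+2\rho LQ).$$

Define

$$F(\alpha)=-nD(\alpha)=\tfrac12\alpha^\top Q\alpha-y^\top\alpha+\sum_i\psi_i^*(\alpha_i),\qquad F^*=F(\alpha^*).$$

The domain of $\psi_i^*$ lies in $[-L,L]$. For positive weights $\gamma$, write $\|v\|_\gamma^2=\sum_i\gamma_iv_i^2$ and $\|v\|_{1/\gamma}^2=\sum_iv_i^2/\gamma_i$.

Let $(r,\alpha)$ be admissible with defect $e$, and put $\Delta=\alpha-\alpha^*$. Then $e=r^*-r-Q\Delta$, so

$$B:=-e^\top\Delta=\Delta^\top Q\Delta+\sum_i(r_i-r_i^*)\Delta_i. \tag{7}$$

Every term on the right is nonnegative, because subdifferentials are monotone. Also $-e\in\partial F(\alpha)$, which gives

$$F(\alpha)-F^*\le B. \tag{8}$$

The plan is as follows. Identity (7) shows that weights computed at the current point give a contraction, which proves Theorem 1. For Theorem 2, we first bound how many optimal residuals can fall into prescribed small sets. We then make this bound uniform over a neighborhood of $w^*$. Uniformity is needed because the iterates depend on the labels.

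### 7.1 Proof of Theorem 1

The pair returned by Stage is admissible, since the optimality condition in its second line says $r_i\in\partial\psi_i^*(\alpha_i)$. Let $e^{(k)}$ and $B_k$ be the defect and the quantity (7) for $(r^{(k)},\alpha^{(k)})$. By induction, $\mu\le\gamma_i^{(k)}\le2q$.

**Lemma 1.** *Under (4), for all $k\ge1$,*

$$\|\alpha^{(k)}-\alpha^*\|^2_{\gamma^{(k)}}\le R_k,\qquad B_k\le R_k,\qquad\|e^{(k)}\|^2_{1/\gamma^{(k-1)}}\le2R_k .$$

*Proof.* The first inequality holds for $k=0$, because $|\alpha_i^{(0)}-\alpha_i^*|\le2L$. Assume it for $k-1$, and write

$$\gamma=\gamma^{(k-1)},\quad R=R_{k-1},\quad\Delta=\alpha^{(k)}-\alpha^*,\quad\Delta'=\alpha^{(k-1)}-\alpha^*.$$

The stopping test gives $e_i^{(k)}=\gamma_i(\Delta_i-\Delta_i')+\xi_i$ with $\|\xi\|_{1/\gamma}\le\sqrt R/10$. Substituting into $B_k=-\Delta^\top e^{(k)}$, we obtain

$$\|\Delta\|_\gamma^2+\|\Delta-\Delta'\|_\gamma^2+2B_k=\|\Delta'\|_\gamma^2-2\xi^\top\Delta\le R+\tfrac15\sqrt R\,\|\Delta\|_\gamma .$$

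This forces $\|\Delta\|_\gamma\le\frac54\sqrt R$, and hence

$$\|\Delta\|_\gamma^2+\|\Delta-\Delta'\|_\gamma^2+2B_k\le\tfrac54R=\tfrac53R_k. \tag{9}$$

Thus $B_k\le R_k$, and $\|e^{(k)}\|_{1/\gamma}^2\le(\sqrt{5/4}+1/10)^2R\le2R_k$.

Next, take $(r,a)=(r_i^*,\alpha_i^*)$ in Definition 2. The modulus $m_i$ used in stage $k$ satisfies

$$m_i\Delta_i^2\le(r_i^{(k)}-r_i^*)\Delta_i+R_k/(3n).$$

By (7), $\sum_im_i\Delta_i^2\le B_k+R_k/3$. By (4) and (8), $\mu\|\Delta\|^2\le B_k$. Combining these with (9),

$$\|\Delta\|^2_{\gamma^{(k)}}\le\tfrac12\big(\|\Delta\|_\gamma^2+2B_k+R_k/3\big)\le R_k.\qquad\blacksquare$$

We use the following guarantee for the accelerated proximal version of ALPHA [19]. Let $\Phi$ be the sum of a closed separable convex function and a convex function that is $q$-smooth along each coordinate. Let $\alpha^\circ$ be a minimizer, with value $\Phi^*$. Suppose coordinate $i$ is drawn with probability $p_i$, and let $p=\min_ip_i$. Then $T$ iterations from $a\in\operatorname{dom}\Phi$ produce a point $a_T$ with

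$$\mathbb E\,\Phi(a_T)-\Phi^*\le\frac4{((T-1)p+2)^2}\Big[\Phi(a)-\Phi^*+\frac{p^2}2\sum_i\frac q{p_i^2}(a_i-\alpha_i^\circ)^2\Big]. \tag{10}$$

For our $\Phi$, the implementation in [6, 19] takes $O(T+n)$ steps.

**Lemma 2.** *Under (4), stage $k$ repeats its loop $O(\log(2n\bar\kappa))$ times in expectation.*

*Proof.* Write $\gamma=\gamma^{(k-1)}$ and $N=N(\gamma)$. We have

$$q/p_i^2\le N^2\gamma_i,\qquad pN\ge1,\qquad\tfrac12\|a-\alpha^\circ\|_\gamma^2\le\Phi(a)-\Phi^*.$$

So the right side of (10) is at most $8N^2T^{-2}(\Phi(a)-\Phi^*)$. Each round of $4N$ iterations therefore halves the expected error.

The initial error is at most $F(\alpha^{(k-1)})-F^*\le B_{k-1}\le2nR_k$. For $k>1$ the last inequality follows from Lemma 1. For $k=1$ it follows from $|e_i^{(0)}|=|(Q\alpha^{(0)})_i|\le L/\lambda$.

The second line of the loop is a proximal gradient step of size $\lambda\le1/\|Q\|$. It decreases $\Phi$ by at least $\|\alpha-\hat\alpha\|^2/(2\lambda)$. The vector tested in the third line is $\xi=(\lambda^{-1}I-Q)(\alpha-\hat\alpha)$, so

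$$\|\xi\|_{1/\gamma}^2\le\frac{\|\alpha-\hat\alpha\|^2}{\lambda^2\mu}\le2n\bar\kappa\,\big(\Phi(\hat\alpha)-\Phi^*\big).$$

By Markov's inequality, the probability that more than $j$ rounds are needed is at most $400n^2\bar\kappa\,2^{-j}$. $\blacksquare$

*Proof of Theorem 1.* Since $N(\gamma)\ge n$, Lemma 2 gives the step count. For an admissible pair, $\psi_i^*(\alpha_i)=\alpha_ir_i-\psi_i(r_i)$. Therefore

$$P(w(\alpha))-D(\alpha)=\frac1n\sum_i\big[\psi_i(r_i+e_i)-\psi_i(r_i)-\alpha_ie_i\big]\le\frac{2L}n\|e\|_1 .$$

Cauchy–Schwarz and Lemma 1 give $\|e^{(k)}\|_1^2\le2nq\cdot2R_k$. The gap is thus at most $\frac{4L}n\sqrt{R_k/\lambda}$, which is the stated bound. $\blacksquare$

### 7.2 Proof of Theorem 2

We begin with condition (4).

**Lemma 3.** *Under the assumptions of Theorem 2, (4) holds with probability at least $1-\delta/2$.*

*Proof.* Fix $i$ and condition on the other labels. The function

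$$f(a)=\inf\{F(\alpha)+y_i\alpha_i:\alpha_i=a\}$$

does not depend on $y_i$. Its conjugate $V$ is convex and $L$-Lipschitz, with $V(y_i)=-F^*$ and $\alpha_i^*\in\partial V(y_i)$. The distributional second derivative $V''$ is a positive measure of mass at most $2L$. Put

$$J_i=\sup_{t>0}\frac{V''([y_i-t,y_i+t])}t .$$

Then $V(y_i+t)\le V(y_i)+\alpha_i^*t+J_it^2/2$ for every real $t$. By the Fenchel–Young inequality,

$$F(\alpha)-F^*\ge f(\alpha_i)-y_i\alpha_i+V(y_i)\ge t(\alpha_i-\alpha_i^*)-J_it^2/2 .$$

Optimizing over $t$ gives the first half of

$$(\alpha_i-\alpha_i^*)^2\le2J_i\,(F(\alpha)-F^*)\ \text{ for all }\alpha\in\operatorname{dom}F,\qquad\Pr(J_i>s)\le\frac{12\rho L}s. \tag{11}$$

For the second half, use the Hardy–Littlewood inequality: the centered maximal function of a measure of mass $m$ exceeds $s$ on a set of length at most $3m/s$. Here that function equals $J_i/2$, and $y_i$ has density at most $\rho$.

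Let $c=12\rho L$ and $S=4nc/\delta$. With probability at least $1-\delta/4$, all the $J_i$ are at most $S$. Also

$$\mathbb E\min\{J_i,S\}\le c\,(1+\log(S/c))\le c\log(11n/\delta).$$

By Markov's inequality, with probability at least $1-\delta/2$,

$$2\sum_iJ_i\le\frac{96\,n\rho L\log(11n/\delta)}\delta\le\frac1\mu .$$

Summing the first half of (11) over $i$ proves (4). $\blacksquare$

The optimal residuals are dependent, and their laws can have atoms at the kinks. The next lemma shows that, for counting purposes, both effects together cost only an additive $d_{\rm eff}$. We write $|I|$ for the Lebesgue measure of a set $I\subseteq\mathbb R$.

**Lemma 4.** *For $\rho$-noisy labels and any fixed open sets $I_1,\dots,I_n\subseteq\mathbb R$ of finite measure,*

$$\mathbb E\,2^{\#\{i:\ r_i^*\in I_i\}}\le\exp\Big(d_{\rm eff}+\rho\sum_i|I_i|\Big).$$

*Proof.* We may assume that the losses are twice continuously differentiable. Indeed, mollifying them preserves convexity and the Lipschitz constant. The mollified losses converge uniformly, so by strong convexity the optimal residuals converge for every $y$. Since the $I_i$ are open, Fatou's lemma transfers the bound to the limit.

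Fix $A\subseteq\{1,\dots,n\}$ and condition on the labels outside $A$. For $a\in\mathbb R^A$, define

$$\omega(a)=\arg\min_\omega\Big[\tfrac12\|\omega\|^2+\sum_{j\notin A}\psi_j(y_j-z_j^\top\omega)-\sum_{i\in A}a_iz_i^\top\omega\Big],\qquad g(a)=Z_A\,\omega(a),$$

where $Z_A$ has rows $z_i^\top$ for $i\in A$. The map $g$ does not depend on $y_A$. By the implicit function theorem, its Jacobian is

$$G=Z_A\Big(I+\sum_{j\notin A}\psi_j''\,z_jz_j^\top\Big)^{-1}Z_A^\top .$$

Thus $0\preceq G\preceq Q_A$, where $Q_A$ is the principal submatrix of $Q$ indexed by $A$.

The optimality conditions give

$$y_A=r_A^*+g(\alpha_A^*),\qquad\alpha_i^*=\psi_i'(r_i^*). \tag{12}$$

So if $r_i^*\in I_i$ for all $i\in A$, then $y_A$ lies in the image of $\prod_{i\in A}I_i$ under $r\mapsto r+g((\psi_i'(r_i))_{i\in A})$. With $\Psi=\operatorname{diag}(\psi_i''(r_i))$, the Jacobian determinant of this map satisfies

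$$0<\det(I+G\Psi)\le\det(I+Q_A\Psi)=\sum_{S\subseteq A}\det(Q_S)\prod_{i\in S}\psi_i''(r_i). \tag{13}$$

The inequalities follow by writing $\det(I+G\Psi)=\det(I+\Psi^{1/2}G\Psi^{1/2})$.

We integrate (13), using $\int\psi_i''\le2L$ and the bound $\rho^{|A|}$ on the density of $y_A$. This gives

$$\Pr(r_i^*\in I_i\text{ for all }i\in A)\le\sum_{S\subseteq A}\det(2\rho LQ_S)\prod_{i\in A\setminus S}\rho|I_i| .$$

Now sum over $A$. The left side becomes the expectation in the lemma. The right side becomes

$$\sum_S\det(2\rho LQ_S)\prod_{i\notin S}(1+\rho|I_i|)\le\det(I+2\rho LQ)\,\exp\Big(\rho\sum_i|I_i|\Big).\qquad\blacksquare$$

We next locate the points at which the modulus is small. The tolerance $\eta$ limits the number of intervals needed to cover them, even if the loss has infinitely many kinks.

**Lemma 5.** *Let $0<u\le q/2$, $\eta>0$ and $\ell_0=\sqrt{\eta/(2u)}$. There is a set $Y_i\subseteq\mathbb R$, depending only on $\psi_i$, $u$ and $\eta$, with two properties:*

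1. *If $(r_i,\alpha_i)\in\mathcal G_i$ and $m_i(r_i,\alpha_i;\eta)<2u$, then $r_i\in Y_i$.*
2. *For every $t>0$, the open $t$-neighborhood of $Y_i$ has measure at most $40Lu+4Lt/\ell_0$.*

*Proof.* Regard $\psi_i''$ as a measure of mass at most $2L$, and let

$$Y_i=\big\{r:\ \psi_i''\big((r-2u\ell,\ r+2u\ell)\big)\ge\ell\ \text{ for some }\ell\ge\ell_0\big\}.$$

Suppose that $m_i<2u\le q$. Then some $(r,a)\in\mathcal G_i$, with $\ell=|a-\alpha_i|$, satisfies $|r-r_i|<2u\ell$ and $\ell>\ell_0$. The closed interval between $r$ and $r_i$ has mass at least $\ell$. Hence $r_i\in Y_i$.

By the Vitali covering lemma, there are disjoint intervals from the definition of $Y_i$ whose fivefold dilations cover $Y_i$. Their parameters satisfy $\sum_j\ell_j\le2L$, so there are at most $2L/\ell_0$ of them. The neighborhood has measure at most $\sum_j(20u\ell_j+2t)$, which proves the second property. $\blacksquare$

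We can now count the examples with small weights.

**Lemma 6.** *Make the assumptions of Theorem 2. Fix $k\ge1$, $\delta'\in(0,1)$, and $s\ge1$ with $u=s\mu\le q/2$. There is a set of labels of probability at least $1-\delta'$ on which, if (4) holds, every execution satisfies*

$$\#\{i:\gamma_i^{(k)}<u\}\le140\,(\sqrt n+d_{\rm eff})\sqrt s+3\log(1/\delta').$$

*Proof.* The claim is trivial if $s\ge n$, so assume $s<n$. Put $M=(\sqrt n+d_{\rm eff})\sqrt s$. Then

$$s\le\sqrt{ns}\le M,\qquad d_{\rm eff}\le M,\qquad\rho Lnu=s\kappa/\bar\kappa\le s. \tag{14}$$

*Step 1: sets that do not depend on the labels.* Let

$$H=I+2\rho L\sum_iz_iz_i^\top,\qquad\tau_i=z_i^\top H^{-1}z_i .$$

Then $2\rho L\sum_i\tau_i=\operatorname{tr}(I-H^{-1})\le\log\det H=d_{\rm eff}$.

Take $Y_i$ from Lemma 5 with $\eta=R_k/(3n)$, so that $\ell_0^2=R_k/(6nu)$. Set

$$t^2=uR_k/M,\qquad\zeta^2=R_k/M,$$

and let $I_i$ be the open $(t+\zeta\sqrt{\tau_i})$-neighborhood of $Y_i$. By Lemma 5, Cauchy–Schwarz and (14),

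$$\begin{aligned}\rho\sum_i|I_i|&\le40\rho Lnu+\frac{4\rho L}{\ell_0}\Big(nt+\zeta\sqrt{\frac{n\,d_{\rm eff}}{2\rho L}}\Big)\\&\le40s+10s\sqrt{\frac nM}+7\sqrt{\frac{ns\,d_{\rm eff}}M}\ \le\ 57M .\end{aligned}$$

*Step 2: the set of good labels.* For $v'\in\mathbb R^d$, let

$$C(v')=\#\{i:r_i^*-z_i^\top v'\in I_i\}.$$

Lemma 4, applied to translates of the $I_i$, gives $\mathbb E\,2^{C(v')}\le\exp(58M)$ for each fixed $v'$. Let $\pi_0=\mathcal N(0,\zeta^2I)$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta'$,

$$\log\int2^{C(v')}\,d\pi_0(v')\le58M+\log(1/\delta'). \tag{15}$$

This event depends only on the labels. From now on, assume (15) and (4), and fix any execution.

*Step 3: small weights give a large count.* Let $U=\{i:\gamma_i^{(k)}<u\}$. For $i\in U$, the update rule implies $m_i<2u$ and $\gamma_i^{(k-1)}<2u$. The first inequality gives $r_i^{(k)}\in Y_i$. The second, with Lemma 1, gives

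$$\sum_{i\in U}(e_i^{(k)})^2\le4uR_k .$$

Hence $|e_i^{(k)}|<t$ for all but at most $4M$ indices in $U$.

Let $v=\sum_i(\alpha_i^{(k)}-\alpha_i^*)z_i$. By (7) and Lemma 1, $\|v\|^2\le B_k\le R_k$. For every $v'$,

$$r_i^*-z_i^\top v'=r_i^{(k)}+e_i^{(k)}-z_i^\top(v'-v).$$

Draw $v'$ from $\pi_1=\mathcal N(v,\zeta^2H^{-1})$. Then $|z_i^\top(v'-v)|\le\zeta\sqrt{\tau_i}$ with probability at least $2/3$. Therefore

$$\int C\,d\pi_1\ge\tfrac23\,(\#U-4M).$$

*Step 4: change of measure.* We have

$$\mathrm{KL}(\pi_1\|\pi_0)=\tfrac12\Big(\operatorname{tr}(H^{-1}-I)+\log\det H+\frac{\|v\|^2}{\zeta^2}\Big)\le\frac{d_{\rm eff}+M}2\le M .$$

The Donsker–Varadhan inequality states that $\int f\,d\pi_1\le\mathrm{KL}(\pi_1\|\pi_0)+\log\int\exp(f)\,d\pi_0$. Apply it with $f=C\log2$ and use (15):

$$\tfrac23(\log2)(\#U-4M)\le59M+\log(1/\delta').$$

The lemma follows. $\blacksquare$

*Proof of Theorem 2.* Apply Lemma 6 with $s=2^j$ and $\delta'=\delta/(8k^2j^2)$, for all $k,j\ge1$ with $2^j\mu\le q/2$. The failure probabilities sum to less than $\delta/2$. Together with Lemma 3, all these bounds and (4) hold with probability at least $1-\delta$.

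An index with $\gamma_i^{(k)}\ge q/4$ contributes at most $2$ to $N(\gamma^{(k)})$. Any other index satisfies $2^{j-1}\mu\le\gamma_i^{(k)}<2^j\mu$ for one of the above values of $j$, and contributes $O(\sqrt{\bar\kappa}\,2^{-j/2})$. Thus

$$N(\gamma^{(k)})\le2n+O(\sqrt{\bar\kappa})\sum_{1\le j\le\log_2\bar\kappa}\Big(\sqrt n+d_{\rm eff}+2^{-j/2}\log\frac{8k^2j^2}\delta\Big).$$

This is (5). Since $N(\gamma^{(0)})=n$, Theorem 1 gives the total number of steps. $\blacksquare$

### 7.3 Proof of Theorem 3

Fix $\delta$, and let $\bar\kappa=2^j$ be the smallest power of two allowed by Theorem 2. Let $T_\delta\ge\max\{2,\sqrt{\bar\kappa}\}$ be the resulting bound on the expected number of steps. Fix labels for which this bound holds, and put $b_0=\lceil\log_2T_\delta\rceil$.

Every phase $b\ge b_0$ tries this value of $\bar\kappa$. By Markov's inequality, the attempt fails with probability at most $2^{b_0-b}$, independently across phases. Phase $b$ costs $O(b2^b)$ steps, so the expected total is $O(T_\delta\log T_\delta)$.

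Let $X$ be the expected number of steps given the labels. We have shown that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$X\le\delta^{-1/2}\log^{O(1)}(2/\delta)\cdot\tilde O\big((n+\sqrt{n\kappa}+d_{\rm eff}\sqrt\kappa)K\big),$$

where the last factor does not depend on $\delta$. For $\kappa<1$ we have used $d_{\rm eff}\le2$. Integrating this bound on the quantiles of $X$ over $\delta\in(0,1)$ proves the theorem. $\blacksquare$

### 7.4 Proof of Theorem 4

The labels $y_i=1/s_i\ge1$ are independent and have densities bounded by $\rho$. Theorem 1 applies to every realization. The assumption that $\psi_i$ does not depend on $y_i$ was used only in (11), Lemma 4 and Lemma 5. We check each in turn.

*Inequality (11).* Condition on the other labels. Let $f(a)$ be the minimum of

$$\tfrac12\alpha^\top Q\alpha+\sum_{j\ne i}\big(\psi_j^*(\alpha_j)-y_j\alpha_j\big)$$

subject to $\alpha_i=a$. This function does not depend on $y_i$. It is convex, and $f(a)-Q_{ii}a^2/2$ is concave, so $f$ is differentiable. The point $\alpha_i^*$ minimizes $f(a)-y_ia$ on $[0,1/y_i]$. Put $\beta=y_i-f'(1/y_i)$.

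If $\beta\le0$, then $\alpha_i^*$ is also a minimizer on $[0,1]$. We define $J_i$ as in Lemma 3, using the restriction of $f$ to $[0,1]$. The measure $V''$ now has mass at most $1$, so $\Pr(\beta\le0,\ J_i>s)\le6\rho/s$.

If $\beta>0$, then $\alpha_i^*=1/y_i$ and

$$F(\alpha)-F^*\ge\beta|\alpha_i-\alpha_i^*|\ge\beta(\alpha_i-\alpha_i^*)^2\quad\text{on }\operatorname{dom}F .$$

We take $J_i=1/(2\beta)$. As a function of $y_i$, the quantity $\beta$ increases with slope at least one. Hence $\Pr(\beta>0,\ J_i>s)\le\rho/(2s)$. Together the two cases give (11) with $L=1$.

*Lemma 4.* After mollification, $\psi_i=h/y_i$ with $h$ convex and $0\le h'\le1$. Equation (12) holds with $\alpha_i^*=h'(r_i^*)/y_i$.

The map $y_A\mapsto r_A^*$ is injective. Indeed, suppose that $y$ and $\tilde y$ give the same $r_A^*$, with dual variables $a$ and $\tilde a$. Then $y_A-\tilde y_A=g(a)-g(\tilde a)$, and monotonicity of $g$ gives

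$$(y_A-\tilde y_A)^\top(a-\tilde a)\ge0 .$$

Each summand equals $-h'(r_i^*)(y_i-\tilde y_i)^2/(y_i\tilde y_i)\le0$. So every summand vanishes, which gives $a=\tilde a$ and then $y_A=\tilde y_A$.

Differentiating (12) yields

$$(I+G\Theta)\,dy_A=(I+G\Psi)\,dr_A^*,\qquad\Theta=\operatorname{diag}\Big(\frac{h'(r_i^*)}{y_i^2}\Big),\quad\Psi=\operatorname{diag}\Big(\frac{h''(r_i^*)}{y_i}\Big).$$

Both $I+G\Theta$ and $I+G\Psi$ have determinant at least one. So the map is a diffeomorphism onto its image. Since $y_i\ge1$, its inverse has Jacobian determinant at most $\det(I+Q_A\operatorname{diag}(h''(r_i^*)))$. This is the bound (13) with the fixed function $h$ in place of $\psi_i$, and the rest of the proof is unchanged.

*Lemma 5.* The measure $\psi_i''$ is a point mass at zero of size $1/y_i\le1$. Define $Y_i$ using the unit point mass instead. This set does not depend on the labels and has both required properties.

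The proofs of Lemma 3, Lemma 6 and Theorems 2 and 3 now apply as written. $\blacksquare$
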